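# RACESEQ: TWO DRAFTS MAKE SEQUENCE-LEVEL REJECTION EXPONENTIALLY RARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Speculative decoding can be improved by drawing several drafts, or by verifying a draft as a whole sequence. We prove that, for accurate drafters, the combination is exponentially more reliable than either ingredient. Consider a block over which the draft and target models accumulate KL divergence $\kappa\ll1$ in sufficiently small steps. Every single-draft verifier rejects it with probability $\Omega(\sqrt\kappa)$. We construct RaceSeq, an exactly lossless verifier that rejects it with probability $\exp(-(1+o(1))(\ln K)^2/4\kappa)$ for every fixed number $K\ge2$ of drafts. No verifier has a better exponent. RaceSeq reads the models only along the drafts, needs no tuning, and never modifies the target distribution. As a consequence, advancing $B$ requests in lock-step costs a factor of order $\ln B$ in speed with two drafts, against at least order $B$ with one. In the same regime, a related construction attains a $1-o(1)$ fraction of the optimal expected acceptance length.

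## 1 INTRODUCTION

A large language model produces one token per forward pass. Speculative decoding (SD) (Leviathan et al., 2023; Chen et al., 2023) obtains several, by letting a cheap model write a draft that the target model checks in parallel.

Verification has been strengthened in two ways. Multi-draft methods choose among several candidates (Sun et al., 2023; Khisti et al., 2025), and sequence-level methods judge a block jointly (Sun et al., 2024). MDSeq (Anonymous, 2027) combines them. Under an assumption on depth-wise acceptance, it secures a $1-1/e$ fraction of the optimal expected acceptance length.

A constant-factor guarantee does not tell us whether the combination can do anything that its parts cannot. In particular, it says nothing about how small the probability of rejecting a block can be. We determine this probability to first order in the exponent. For a block of divergence $\kappa$ whose token log-likelihood ratios are bounded by $\varepsilon$, with $\varepsilon\ll\kappa\ll1$ and $K$ fixed, the picture is as follows. Section 4.2 gives the precise conditions.

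| Verifier | Probability of rejecting the block |
|---|---|
| Token-level, $K$ drafts | $1-o(1)$ |
| Any verifier, one draft | $\Omega(\sqrt\kappa)$ |
| MDSeq with its factor $\rho^*$ | $\Omega(\sqrt\kappa)$ |
| MDSeq with the best factor $\rho\ge\rho^*$ | $\Omega(\kappa^{K/2})$ |
| **RaceSeq, $K\ge2$ (optimal)** | $\exp(-(1+o(1))(\ln K)^2/4\kappa)$ |

The obstacle is that a good selection rule depends on how the likelihood ratio is distributed over exponentially many unseen sequences. We embed each draft's log-likelihood ratio in a Brownian motion whose law is the same for all models. The selection rule can then be designed once, for Brownian motion.

Our contributions are:

- **The optimal rejection exponent.** RaceSeq is valid for every pair of models (Theorem 2). For accurate drafters it matches a lower bound that holds even for verifiers that know both models completely (Theorems 1 and 3).
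- **Asymptotically optimal acceptance length.** The same embedding replaces the factor $1-1/e$ by $1-o(1)$ for accurate drafters of steady divergence (Theorem 4).
- **A sharp law for lock-step batches.** We find the optimal long-run speed, including its leading constant, for every fixed $K\ge2$ (Theorem 5).

## 2 PRELIMINARY

### 2.1 SPECULATIVE DECODING

Let $p$ and $q$ be the draft and target models on a finite vocabulary $\mathcal V$. We suppress the prompt and write $x^i=(x_1,\dots,x_i)$. Define

$$\ell_x(z)=\ln\frac{q(z|x)}{p(z|x)},\qquad \Lambda(x^i)=\frac{q(x^i)}{p(x^i)},\qquad C_m=\sum_{i=1}^m \mathrm{KL}\big(q(\cdot|x^{i-1})\,\|\,p(\cdot|x^{i-1})\big).$$

Thus $C_m$ is the divergence accumulated along a sequence. Tokens of probability zero under both models are ignored. Standard SD keeps each draft token with probability $\min\{1,e^{\ell}\}$ and stops at the first failure.

### 2.2 SEQUENCE-LEVEL VERIFICATION

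Sequence-level rules use $\Lambda$, in which the errors of different tokens partly cancel. For a factor $\rho$, let $\beta=\sum_z\min\{q(z)/\rho,p(z)\}$. Lemma 6 of Anonymous (2027) shows that the acceptance length $\tau$ of MDSeq satisfies

$$P(\tau\ge m)=\frac{1-(1-\beta)^K}{\rho\beta}\sum_{x^m}\min\{q(x^m),\rho\,p(x^m)\}.\tag{1}$$

The prefactor equals one at $\rho=\rho^*$ and is at most one for the admissible factors $\rho\ge\rho^*$. After a rejection, MDSeq modifies the target for the following positions.

## 3 PROBLEM FORMULATION FOR BLOCK REJECTION

**Definition 1 (Valid verification).** A verifier receives $K$ i.i.d. drafts of length $L$ from $p$. It returns a prefix $x^\tau$ of one draft and $L+1-\tau$ further tokens.

- It is *valid* if the whole output has law $q$, as in Anonymous (2027).
- It is *on-path* if it chooses $x^\tau$ and the next token using only the next-token distributions at prefixes of the drafts. Each later token may also use those at the current output prefix.
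- It is *modification-free* if all tokens after position $\tau+1$ are sampled afresh from $q$.

**Definition 2 (Close models).** The models are *$\varepsilon$-close*, for $\varepsilon\le1/2$, if $|\ell_x(z)|\le\varepsilon$ for all $x,z$.

The rejection probability at depth $m\le L$ is $P(\tau<m)$. Put $E_\rho(m)=\sum_{x^m}(q(x^m)-\rho\,p(x^m))_+$, and let $\bar\Phi$ be the standard normal tail.

**Theorem 1 (Lower bound on rejection).** *Every valid verifier has $P(\tau<m)\ge E_K(m)$. Suppose the models are $\varepsilon$-close and $C_m\ge\kappa$ on every sequence. Then for $\rho\ge1$, $s>0$ and $0<\eta<1/2$,*

$$E_\rho(m)\ge(1-e^{-s})\left[\bar\Phi\Big(\frac{\ln\rho+s+\varepsilon}{\sqrt{2\kappa(1-2\eta)}}\Big)-e^{-\eta^2\kappa/\varepsilon^2}\right].$$

The first assertion is the single-depth form of the argument for Theorem 1 of Anonymous (2027). Appendix C contains the proof.

## 4 METHODOLOGY

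We describe the embedding and the algorithm, and then state the guarantees. From now on $K\ge2$ unless stated otherwise, and $a=\ln K$.

### 4.1 RaceSeq: A Race Between Embedded Drafts

**Splitting a token.** Fix a context. Put $d=q-p$ and $\delta=\sum_z d(z)_+$. To each pair $e=(z^-,z^+)$ with $d(z^-)<0<d(z^+)$ assign the weight

$$w(e)=\frac{p(z^+)\,|d(z^-)|+p(z^-)\,d(z^+)}{\delta}.\tag{2}$$

A token with $d(z)=0$ forms a singleton of weight $p(z)$. The weights sum to one.

**Reading text from a path.** Let $S$ be a Brownian motion started at $0$, with drift $-1/2$ under $\mathbf P$ and $+1/2$ under $\mathbf Q$. Let $\xi_1,\xi_2,\dots$ be independent uniform marks, independent of $S$. Set $V_0=0$.

To read token $i$, use $\xi_i$ to choose $e$ with the weights of the current context. A singleton is emitted at once, and $V_i=V_{i-1}$. For a pair, $V_i$ is the first time after $V_{i-1}$ at which $S_t-S_{V_{i-1}}$ leaves the interval $(\ell(z^-),\ell(z^+))$. The side of exit determines the token.

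If an endpoint is infinite, the path may never leave. We then take the side toward which it diverges, set this and all later times to $\infty$, and draw later tokens directly from $p$ under $\mathbf P$ and from $q$ under $\mathbf Q$.

By Lemma 1 below, the text has law $p$ under $\mathbf P$ and law $q$ under $\mathbf Q$.

**Lifting a draft.** To *lift* a draft is to sample $(\xi,S)$ from $\mathbf P$ conditioned on reading that draft. This can be done on-path. For each draft token $z$ with $d(z)\ne0$:

1. Draw a partner $z'$ whose $d$ has the opposite sign, with probability $|d(z')|/\delta$.
2. Draw the mark uniformly among the values that select this pair.
3. Draw a path segment conditioned to exit on the side of $z$.

Singletons need only the mark. After time $V_L$ the path runs unconditioned.

**The race.** Each path is stopped at

$$T=\inf\{t:S_t\ge a-3t\}.$$

Its likelihood ratio there is $Ke^{-3T}$, so we want to select it with probability $e^{-3T}$. Under $\mathbf P$, the time $T$ has the inverse Gaussian density

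$$f(t)=a(2\pi t^3)^{-1/2}\exp\big(-(a-5t/2)^2/2t\big).$$

Selecting the earliest of $K$ paths would give the probability $g(t)=\mathbf P(T>t)^{K-1}$ instead. Lemma 4 shows that the error $\Delta(t)=g(t)-e^{-3t}$ changes sign exactly once, at a point $t_0$. A randomized exchange across $t_0$ removes it.

**Algorithm 1** RaceSeq Verification

**Require:** $K$ drafts, and the draft and target distributions along them.

1. Lift the drafts independently and find their times $T_1,\dots,T_K$.
2. For each $k$, draw $t'$ on the other side of $t_0$ from $T_k$, with density proportional to $|\Delta|f$. Set $\tilde T_k=t'$ with probability $\Delta(T_k)/(g(T_k)-g(t'))$, and $\tilde T_k=T_k$ otherwise.
3. Select the draft with the smallest $\tilde T_k$. Let $x,S,V,T$ denote its tokens, path, token times and *original* stopping time.
4. Set $\tau=\max\{i\le L:V_i\le T\}$.
5. If $\tau=L$, draw $y\sim q(\cdot|x^L)$. Otherwise let $(z^-,z^+)$ be the pair at position $\tau+1$ and $u=S_T-S_{V_\tau}$. Set $y=z^+$ with probability $\dfrac{1-e^{\ell(z^-)-u}}{1-e^{\ell(z^-)-\ell(z^+)}}$, and $y=z^-$ otherwise.
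6. **Return** $(x^\tau,y)$.

The vocabulary work is $O(KL|\mathcal V|)$. The rest is sampling from scalar distributions and diffusions, which we treat as an exact primitive.

### 4.2 Theoretical Analysis

**Theorem 2 (Validity).** *For all $p,q,L$, RaceSeq is valid, on-path and modification-free. For $m\le L$, it satisfies $P(\tau<m)=\mathbf Q(V_m>T)$.*

See Appendix D for the proof. Our main result follows from this identity.

**Theorem 3 (Optimal rejection exponent).** *For all $p,q$, all $m\le L$ and $0<v\le2a/7$, RaceSeq satisfies*

$$P(\tau<m)\le\exp\Big(-\frac{(a-7v/2)^2}{2v}\Big)+\mathbf Q(V_m>v).\tag{3}$$

*If the models are $\varepsilon$-close and $v=2\kappa(1+\eta)^2$ with $\eta>0$, the last term is at most $q(C_m>\kappa)+e^{-\eta^2\kappa/\varepsilon^2}$.*

*In particular, fix $K$, let $\kappa\to0$ and $\varepsilon/\kappa\to0$, and suppose $C_m=(1+o(1))\kappa$ uniformly over sequences. Then*

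$$P(\tau<m)=\exp\Big(-(1+o(1))\frac{(\ln K)^2}{4\kappa}\Big),$$

*and no valid verifier has a larger leading constant in the exponent.*

Appendix E gives the proof. RaceSeq is not told $m$, $\kappa$ or $\varepsilon$, so it attains the exponent at all such depths simultaneously. The upper bound needs only $C_m\le(1+o(1))\kappa$.

The next results use bounds on the divergence per token. The models may still depend on the entire context.

**Assumption 1 (Steady divergence).** *The models are $\varepsilon$-close. In every context the next-token KL divergence lies in $[D_-,D_+]$, where $\gamma\varepsilon^2\le D_-\le D_+\le\varepsilon^2$ for a fixed $\gamma>0$.*

The upper limit $\varepsilon^2$ is automatic by Lemma 2. Let $\mathrm{OPT}$ be the largest $\mathbb E[\tau]$ among all valid verifiers, on-path or not.

**Theorem 4 (Optimal expected acceptance length).** *Fix $K$. Under Assumption 1, let $\varepsilon\to0$ and $D_-/D_+\to1$. There is a valid on-path verifier, given $\varepsilon,D_-,D_+$, with*

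$$\mathbb E[\tau]\ge(1-o(1))\,\mathrm{OPT}$$

*uniformly in $L$ and in the models.*

This verifier, built in Appendix F, uses the same lift. It replaces the race by a near-optimal coupling of Brownian paths, which we do not give in closed form. Like MDSeq, it modifies the target.

**Remark 1 (Comparison with prior work).** *Take the regime of Theorem 3 and add Assumption 1. Every single-draft verifier, and MDSeq with $\rho^*$, rejects with probability $\Omega(\sqrt\kappa)$. With any $\rho\ge\rho^*$, MDSeq rejects with probability $\Omega(\kappa^{K/2})$. If $p(z|x)\le2/3$ throughout, token-level verifiers reject with probability $1-o(1)$.*

These claims are proved in Appendix E. Appendix A gives an elementary two-draft rule that shows the same phenomenon with a weaker exponent.

## 5 APPLICATION TO LOCK-STEP BATCHES

Requests in a batch accept different numbers of tokens, which misaligns contiguous tensors. Rolling all requests back to the shortest acceptance restores alignment, but is regarded as too wasteful to use (Zhang et al., 2026). A second draft changes how this waste scales.

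A *lock-step decoder* serves $B$ requests. In each call it receives $K$ fresh i.i.d. drafts of length $L$ per request, continuing the committed text. It chooses a common $j\le L$. In every request it commits the first $j$ tokens of some draft and one further token.

The committed sequences must be independent and follow their target laws. The decoder may know all the models, verify requests jointly, and keep any state between calls. Let $R_n$ be the number of calls needed to commit $n$ tokens per request. The *speed* is $\limsup_n n/\mathbb E[R_n]$.

**Theorem 5 (Lock-step speed).** *Suppose every request satisfies Assumption 1.*

*(i) For $K=1$, every lock-step decoder has speed at most $2+\dfrac{2+1/\gamma}{BD_-}$.*

*(ii) Fix $K\ge2$, and let $B\to\infty$ with $\varepsilon\ln B\to0$. For every $L$, every lock-step decoder has speed at most*

$$(1+o(1))\frac{(\ln K)^2}{4D_-\ln B}.$$

*(iii) In the same limit, if $L\ge(\ln K)^2/(4D_+\ln B)$, RaceSeq with rollback is a lock-step decoder of speed at least*

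$$(1-o(1))\frac{(\ln K)^2}{4D_+\ln B}.$$

When $D_-/D_+\to1$, RaceSeq is therefore asymptotically optimal over the whole generation. For $B\le\varepsilon^{-2}$, the second draft multiplies the optimal speed by $\Omega(B/\ln B)$. The proof is in Appendix G. Decoders that use ragged layouts, or reuse old drafts in place of fresh ones, lie outside this model.

## 6 RELATED WORK

**Multi-draft verification** was posed as optimal transport by Sun et al. (2023). Khisti et al. (2025) showed that two drafts allow certain acceptance of one token exactly when $q(A)\ge p(A)^2$ for all sets $A$. This is the closest precedent for the contrast between one and two drafts. Hu et al. (2025) treat general $K$. Applied to the alphabet $\mathcal V^m$, these results describe the optimal coupling at one depth, but in terms of all $|\mathcal V|^m$ block probabilities.

**Sequence-level verification** (Sun et al., 2024) was extended to several drafts by Weng et al. (2025; 2026), Lin et al. (2026) and Anonymous (2027). Thomas et al. (2026) express the modification-free optimum as a linear program and show that off-path information can help. Theorems 3 and 4 show that, in our regime, it improves neither the exponent nor the mean to first order. Pan (2026) bounds mean acceptance by the logarithm of a growing budget divided by a KL rate. Our results hold at fixed $K$.

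**Probabilistic tools.** The two-point embedding is that of Skorokhod (1965), in the randomized form of Hall (1968). Stopping at a time-dependent barrier follows Root (1969). Realizing prescribed winning probabilities is the reduced-form problem of Border (1991). The exponent resembles advanced composition in differential privacy (Dwork et al., 2010), with $\ln K$ as the privacy budget.

## 7 CONCLUSION

For accurate drafters, several drafts verified at the sequence level make rejection exponentially rare, and one on-path rule attains the optimal exponent. The embedding also gives asymptotically optimal acceptance length and lock-step speed. Validity is unconditional, but the optimality results require small token-level likelihood errors. We report no experiments and make no wall-clock claim.

## A A TOY EXAMPLE WITH TWO DRAFTS

Let $\phi=(1+\sqrt5)/2$, so that $I=[1/\phi,\phi]$ has length one. Stop each draft at length $L$, or earlier at the first prefix having a one-token extension with $\Lambda\notin I$. The stopped ratios $\Lambda_1,\Lambda_2$ lie in $I$ and have mean one.

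Select draft 1 with probability $(1+\Lambda_1-\Lambda_2)/2$, and draft 2 otherwise. Return the stopped prefix and one token from $q$. Averaged over the other draft, draft $k$ is selected with probability $\Lambda_k/2$. A stopped prefix $x$ is thus returned with probability $p(x)\Lambda(x)=q(x)$, so the rule is valid.

Suppose the models are $\varepsilon$-close and $C_m\le\kappa<\ln\phi-\varepsilon$. Stopping before depth $m$ requires $|\ln\Lambda|>\ln\phi-\varepsilon$ at some earlier depth. The maximal Azuma–Hoeffding inequality gives

$$P(\tau<m)\le2\exp\big(-(\ln\phi-\varepsilon-\kappa)^2/2m\varepsilon^2\big).$$

For a numerical case, take $p=(1/2,1/2)$, $q=(3/5,2/5)$ and $L=2$. All ratios lie in $[0.64,1.44]\subset I$, so the rule never rejects. One draft is rejected with probability at least $0.11$. By Eq. 1, two-draft MDSeq with $\rho^*\approx1.153$ rejects with probability $0.36-\rho^*/4\approx0.072$.

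## B PROPERTIES OF THE EMBEDDING

Let $\mathcal H_i$ be generated by the first $i$ tokens, the first $i$ marks, and the path up to $V_i$. Let $\mathcal G_t$ be generated by all marks and the path up to $t$. We use the Cameron–Martin formula: at a stopping time $U$ that is finite under both laws,

$$d\mathbf Q/d\mathbf P=e^{S_U}\quad\text{on }\mathcal G_U.\tag{4}$$

We also use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $u$ with probability at most $1/u$. In particular, the maximum of its logarithm has mean at most one.

**Lemma 1 (Embedding).** *Given $\mathcal H_{i-1}$, token $i$ follows $p(\cdot|x^{i-1})$ under $\mathbf P$ and $q(\cdot|x^{i-1})$ under $\mathbf Q$. The lift of a draft from $p$ has law $\mathbf P$. For $\varepsilon$-close models, $S_{V_i}=\ln\Lambda(x^i)$. In that case, given $x^L$, the $L$ marked segments are independent. The law of segment $i$ depends only on $x^i$ and is the same under $\mathbf P$ and $\mathbf Q$.*

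*Proof.* For a pair $e$, define

$$p_e(z^+)=\frac{p(z^+)|d(z^-)|}{\delta\, w(e)},\qquad p_e(z^-)=\frac{p(z^-)d(z^+)}{\delta\, w(e)}.$$

Define $q_e$ by replacing $p(z^\pm)$ with $q(z^\pm)$. This replacement changes the numerator of Eq. 2 by $d(z^+)|d(z^-)|+d(z^-)d(z^+)=0$. So both are probability vectors, and $q_e/p_e=e^\ell$. Summing over partners and including singletons gives $\sum_e w(e)p_e=p$ and $\sum_e w(e)q_e=q$.

Now $e^{S}$ is a $\mathbf P$-martingale and $e^{-S}$ is a $\mathbf Q$-martingale. For finite endpoints, optional stopping determines each two-point exit law, and $p_e,q_e$ satisfy the resulting equations. Infinite endpoints follow by taking limits.

By Bayes' rule, the partner of a token $z$ is $z'$ with probability $w(e)p_e(z)/p(z)=|d(z')|/\delta$. By the strong Markov property, each segment depends on the past only through the context. This justifies the lift and the product form. For close models the density on $\mathcal H_L$ is $\Lambda(x^L)$, by Eq. 4. It is a function of the tokens, so the two conditional laws agree. □

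**Lemma 2 (The clock measures divergence).** *Let the models be $\varepsilon$-close. Each next-token divergence is at most $\varepsilon^2$. Under $\mathbf Q$, the process $V_i-2C_i$ is a martingale, and*

$$\mathbb E\max_{i\le L}|V_i-2C_i|\le6\varepsilon\sqrt{\mathbb E C_L}.$$

*Each of the events*

$$\{V_m>2\kappa(1+\eta)^2,\ C_m\le\kappa\},\qquad\{V_m<2\kappa(1-2\eta),\ C_m\ge\kappa\}$$

*has $\mathbf Q$-probability at most $e^{-\eta^2\kappa/\varepsilon^2}$.*

*Proof.* Let $\sigma$ be the duration of a segment, and condition on the past. Wald's identity gives $\mathbb E\sigma=2\,\mathrm{KL}$, which proves the martingale claim.

Start the path anywhere in the interval of a pair, and let $Y$ be its signed distance from the midpoint. Then $|Y|\le\varepsilon$. Itô's formula gives $\varepsilon^2\ge\mathbb E\int_0^\sigma(1+Y_t)\,dt\ge\mathbb E\sigma/2$. So every mean exit time is at most $h=2\varepsilon^2$, and $\mathrm{KL}\le\varepsilon^2$.

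From $\sigma^j=j\int_0^\sigma(\sigma-t)^{j-1}dt$, the Markov property and induction give $\mathbb E\sigma^j\le j!\,h^{j-1}\mathbb E\sigma$. Hence $V_L-2C_L$ has second moment at most $8\varepsilon^2\mathbb EC_L$. Doob's inequality gives the first bound.

For $0<\lambda<1/h$, the same moments give

$$\mathbb Ee^{\lambda\sigma}\le\exp\frac{\lambda\mathbb E\sigma}{1-\lambda h},\qquad \mathbb Ee^{-\lambda\sigma}\le\exp\big(-\lambda(1-\lambda h)\mathbb E\sigma\big).$$

Thus $\exp(\lambda V_i-2\lambda C_i/(1-\lambda h))$ and $\exp(-\lambda V_i+2\lambda(1-\lambda h)C_i)$ are supermartingales. Apply Markov's inequality with $\lambda h=\eta/(1+\eta)$ and $\lambda h=\eta$, respectively. The second event is empty if $\eta\ge1/2$. □

**Lemma 3 (Crossings).** *For $b>0$, let $A_b=\{x^m:\max_{i\le m}\ln\Lambda(x^i)\ge b\}$. Then $p(A_b)\le e^{-b}q(A_b)$. If the models are $\varepsilon$-close, $C_m\ge\kappa$ always, and $0<\eta<1/2$, then*

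$$q(A_b)\ge\bar\Phi\Big(\frac{b+\varepsilon}{\sqrt{2\kappa(1-2\eta)}}\Big)-e^{-\eta^2\kappa/\varepsilon^2}.$$

*Proof.* For the first claim, partition $A_b$ by the first prefix that crosses. For the second, put $v=2\kappa(1-2\eta)$. If $V_m\ge v$, then $S_v$ is within $\varepsilon$ of $\ln\Lambda(x^i)$ for some $i\le m$. Hence $q(A_b)\ge\mathbf Q(S_v\ge b+\varepsilon)-\mathbf Q(V_m<v)$. Drop the positive drift and use Lemma 2. □

## C PROOF OF THEOREM 1

The probability that $x^m$ is output and accepted is at most $q(x^m)$, by validity. It is at most $Kp(x^m)$, because $x^m$ must be drafted. Summing gives $P(\tau\ge m)\le1-E_K(m)$.

With $b=\ln\rho+s$, we have $E_\rho(m)\ge q(A_b)-\rho\,p(A_b)\ge(1-e^{-s})q(A_b)$. Lemma 3 finishes the proof. □

## D PROOF OF THEOREM 2

**Lemma 4 (Race).** *The function $\Delta$ is positive on an interval $(0,t_0)$ and negative on $(t_0,\infty)$. Step 2 of Algorithm 1 is well defined. Given its lift, draft $k$ is selected with probability $e^{-3T_k}$.*

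*Proof.* Put $r=3/(K-1)\le3$ and $H(t)=\mathbf P(T>t)-e^{-rt}$. Then $\Delta$ has the sign of $H$, and $H(0)=H(\infty)=0$. Write $H'=re^{-rt}(1-J)$, where

$$J(t)=\frac{f(t)}{re^{-rt}}=c\,t^{-3/2}\exp\Big(-\frac{a^2}{2t}-\Big(\frac{25}8-r\Big)t\Big).$$

The function $t^2(\ln J)'=a^2/2-3t/2-(25/8-r)t^2$ is strictly decreasing. So $J$ is unimodal, and it vanishes at both ends. As a ratio of probability densities, it exceeds one somewhere. Hence $H'$ has the signs $+,-,+$, and $H$ is first positive and then negative.

By symmetry, $\mathbb E_{\mathbf P}\,g(T)=1/K$. The time $T$ is finite under both laws, so Eq. 4 gives $\mathbb E_{\mathbf P}\,e^{-3T}=1/K$. Therefore $|\Delta|f$ has the same mass $Z$ on both sides of $t_0$. For $t<t_0<t'$,

$$g(t)-g(t')=|\Delta(t)|+|\Delta(t')|+e^{-3t}-e^{-3t'}.$$

So the exchange probabilities lie in $[0,1]$ in both directions.

The density of exchanges from $t$ to $t'$ is

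$$\frac{f(t)f(t')\,|\Delta(t)\Delta(t')|}{Z\,|g(t)-g(t')|}.$$

It is symmetric, so the $\tilde T_k$ are again i.i.d. with density $f$. Draft $k$ therefore wins with conditional probability $\mathbb E[g(\tilde T_k)\mid T_k]=g(T_k)-\Delta(T_k)=e^{-3T_k}$. □

*Proof of Theorem 2.* Let $F$ be a bounded $\mathcal G_T$-measurable function. By Lemma 4 and Eq. 4, its mean on the selected lift is

$$K\,\mathbb E_{\mathbf P}[Fe^{-3T}]=\mathbb E_{\mathbf P}[Fe^{S_T}]=\mathbb E_{\mathbf Q}[F].$$

So the selected lift has law $\mathbf Q$ up to time $T$. This gives $P(\tau<m)=\mathbf Q(V_m>T)$.

Let $O$ be the text read under $\mathbf Q$. For $j\le L$, the event $\{\tau+1\le j\}=\{V_j>T\}$ belongs to $\mathcal H_j$. Thus $\tau+1$ is a stopping time of $(\mathcal H_j)$.

If $\tau<L$, Step 5 uses the $\mathbf Q$-exit probability from the position $u$. This is the law of $O_{\tau+1}$ given $\mathcal G_T$. If $\tau=L$, it uses the law of $O_{L+1}$ given $\mathcal H_L$. Hence $(x^\tau,y)$ has the law of $O^{\tau+1}$.

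By Lemma 1, the tokens after a stopping time follow $q$ conditionally on the past. Continuing from the unmodified target therefore gives law $q$. Each call commits at least one token, so induction extends this to repeated calls. □

## E PROOFS OF THEOREM 3 AND REMARK 1

*Theorem 3.* We have $\mathbf Q(V_m>T)\le\mathbf Q(T\le v)+\mathbf Q(V_m>v)$. Under $\mathbf Q$, we can write $S_t+3t=W_t+7t/2$ for a standard Brownian motion $W$. So $T\le v$ forces $\max_{t\le v}W_t\ge a-7v/2$. The Gaussian maximal inequality gives Eq. 3, and Lemma 2 bounds its last term.

For the limit, take $\eta=\sqrt{\varepsilon/\kappa}\to0$. Then $\eta^2\kappa/\varepsilon^2=1/\varepsilon\gg1/\kappa$. The clock error is negligible, and Eq. 3 gives the upper bound $\exp(-(1+o(1))a^2/4\kappa)$. Theorem 1, with $\rho=K$, $s=\kappa$ and the same $\eta$, gives the matching lower bound for every valid verifier. □

*Remark 1, one draft and MDSeq.* Apply Theorem 1 with $s=\sqrt\kappa$ and $\eta=1/4$. It gives $E_\rho(m)=\Omega(\sqrt\kappa)$ whenever $\ln\rho\le\sqrt\kappa$. The case $\rho=1$ covers one draft.

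By Eq. 1, MDSeq rejects with probability at least $E_\rho(m)$. At $\rho=e^\varepsilon$ we have $\rho\beta=1$, so $\rho^*\le e^\varepsilon$ and the bound applies to $\rho^*$. If instead $\ln\rho>\sqrt\kappa$, then $P(\tau=0)=(1-\beta)^K\ge(1-1/\rho)^K=\Omega(\kappa^{K/2})$.

*Remark 1, token-level verifiers.* Such a verifier chooses output token $i$ without reading deeper draft tokens. That token has law $q$ conditionally on all shallower draft and output tokens.

Since $\mathrm{KL}\le\sum_z d(z)\ell(z)\le2\varepsilon\delta$, every context has $\delta\ge\gamma\varepsilon/2$. Let $j=\lfloor m/2\rfloor$. With probability at least $1-K^2(2/3)^j$, all drafts have distinct prefixes of length $j$. At most one then agrees with the output, and it survives each further step with probability at most $1-\delta$. Hence

$$P(\tau\ge m)\le K^2(2/3)^j+(1-\gamma\varepsilon/2)^{m-j}.$$

This tends to zero, because $m\varepsilon\ge(1-o(1))\kappa/\varepsilon\to\infty$. □

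## F PROOF OF THEOREM 4

Put $D=D_+$. Consider couplings of $K$ independent $\mathbf P$-paths $S^k$ with one $\mathbf Q$-path $S$. Let $\Theta$ be the length of the longest initial interval on which $S$ agrees with some $S^k$. Define

$$M=\sup\mathbb E\min\{\Theta,2DL\}$$

over all such couplings. This problem does not involve the models. Also let $X=\max_{i\le L}|V_i-2Di|$, with expectations taken under $\mathbf Q$.

**From verifiers to paths.** Run any valid verifier, and then lift its drafts independently. Lift its first $L$ output tokens by copying the first $\tau$ marked segments from the accepted draft and sampling the others afresh. Continue that path with drift $+1/2$.

By Lemma 1, the output lift has law $\mathbf Q$. Moreover $\Theta\ge V_\tau\ge2D\tau-X$. Therefore

$$2D\cdot\mathrm{OPT}\le M+\mathbb EX.\tag{5}$$

**From paths to verifiers.** Fix a coupling whose value is at least $M-2D$. Lift the drafts, and draw $S$ from its conditional law given the $K$ paths. Let $k$ index a path of longest agreement. Read the output from $S$ using the marks of draft $k$, and accept the common prefix with that draft.

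All marks are independent of all paths, and $k$ depends only on the paths. So the chosen marks are i.i.d. uniform and independent of $S$. The output has law $q$ by Lemma 1. Reading a token needs only the distributions at the current prefix, so the verifier is on-path.

Every token $i\le L$ with $V_i\le\Theta$ is accepted. Thus $2D(\tau+1)+X\ge\min\{\Theta,2DL\}$. Combining this with Eq. 5 gives $\mathbb E\tau\ge\mathrm{OPT}-2-\mathbb EX/D$. With $\theta=1-D_-/D_+$, Lemma 2 yields

$$\mathbb E\tau\ge\mathrm{OPT}-2-2\theta L-6\sqrt{L/\gamma}.\tag{6}$$

**Uniformity in $L$.** If $L\le\varepsilon^{-1/2}$, standard SD accepts a whole draft with probability at least $1-\sqrt\varepsilon$, and we use it.

Otherwise put $L_0=\min\{L,1/D\}\to\infty$. Apply Eq. 3 with a small constant $v$ and the Markov bound $\mathbf Q(V_m>v)\le2mD/v$. This shows $\mathrm{OPT}=\Omega(L_0)$.

Use the construction at length $L'=\min\{L,\lceil A/D\rceil\}$, and sample from $q$ afterwards. Let $A\to\infty$ slowly enough that the loss in Eq. 6 is $o(L_0)$.

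It remains to bound the cost of truncation. In each context,

$$1-\sum_z\sqrt{pq}=\tfrac12\mathbb E_q(1-e^{-\ell/2})^2\ge c\,\mathbb E_q(e^{-\ell}-1+\ell)=c\,\mathrm{KL}$$

for an absolute constant $c>0$, since $|\ell|\le1/2$. So every valid verifier has $P(\tau\ge i)\le\sum_{x^i}\min\{q,Kp\}\le\sqrt K e^{-ciD_-}$. If $L'<L$, the depths beyond $L'$ contribute $o(1/D)=o(L_0)$. □

## G PROOF OF THEOREM 5

Call the last position committed by a call a *correction position*, and the others *drafted positions*. Among the first $n$ positions, at most $R=R_n$ are correction positions. Whether a call is among the first $R$ is known before its drafts are drawn. So a conditional expectation bound for each call sums to that bound times $\mathbb ER$.

**Part (i).** Let $Y_t$ be the sum over requests of the log-ratio $\ell$ of output token $t$. Let $\bar Y_t\ge BD_-$ be its conditional mean given the earlier output. By independence of the requests, $\mathbb E(Y_t-\bar Y_t)^2\le B\varepsilon^2$.

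In one call, the product of the $B$ likelihood ratios along the drafts is a nonnegative martingale. By Ville's inequality, the sum of $Y_t$ over drafted positions $t\le n$ has mean at most $\mathbb ER$. On the other hand, this sum is at least

$$(n-R)BD_-+\sum_{t\le n}(Y_t-\bar Y_t)-\sum_{\text{correction }t\le n}|Y_t-\bar Y_t|.$$

The middle term has mean zero. By Cauchy–Schwarz, the last sum has mean at most $\varepsilon\sqrt{nB\,\mathbb ER}$. With $\nu=n/\mathbb ER$, we obtain

$$(\nu-1)BD_-\le1+\varepsilon\sqrt{\nu B}\le1+\frac{\nu BD_-}2+\frac1{2\gamma}.$$

Rearranging proves (i).

**Part (ii).** Fix $s,\zeta>0$. Put $b=a+2s$ and $m=\lceil(1+\zeta)b^2/(4D_-\ln B)\rceil$. For a request and a context $x$, let $A(x)$ be the set $A_b$ of Lemma 3 for continuations of $x$ of length $m$.

Apply that lemma with $\kappa=mD_-$ and $\eta=\sqrt{\varepsilon/\kappa}$. Uniformly over requests and contexts, for large $B$,

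$$q(A(x)|x)\ge B^{-(1+o(1))/(1+\zeta)}\ge\pi:=B^{-1/(1+\zeta/2)}.$$

Give a continuation $z^m$ the score

$$\psi(x,z^m)=\frac{\pi\,\mathbf 1\{z^m\in A(x)\}}{q(A(x)|x)}\in[0,1].$$

Its conditional mean is $\pi$ under $q$, and at most $e^{-2s}\pi/K$ under $p$. Set $\mu=B\pi\to\infty$.

*Scores of the output.* For each window $I$ of $m$ consecutive positions in $\{1,\dots,n\}$, let $N_I$ be the total score of the $B$ outputs on $I$. It has mean $\mu$ and variance at most $\mu$. Call $I$ *covered* if it contains no correction position, and let $U$ count the covered windows. Then

$$n-m+1\le U+mR.\tag{7}$$

Since $\mathbb E|N_I-\mu|\le\sqrt\mu$ for every window,

$$\mathbb E\sum_{I\text{ covered}}(N_I-e^{-s}\mu)\ge(1-e^{-s})\mu\,\mathbb EU-n\sqrt\mu.\tag{8}$$

*Scores of the drafts.* Fix a call and a residue class of window starts modulo $m$. List in order the windows of this class that lie inside the drafts. They are disjoint. Let $\hat N_j$ be the total score of all $BK$ drafts on the $j$-th window, each draft scored in its own context.

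Given the drafts before that window, $\hat N_j$ is a sum of independent $[0,1]$ variables with total mean at most $e^{-2s}\mu$. Using $e^s-1\le se^s$, we get

$$\mathbb E[e^{s\hat N_j}\mid\text{past}]\le\exp\big((e^s-1)e^{-2s}\mu\big)\le\exp(se^{-s}\mu).$$

Ville's inequality then gives $\mathbb E\max_{J\ge0}\sum_{j\le J}(\hat N_j-e^{-s}\mu)\le1/s$.

*Comparison.* Each covered window lies in the accepted part of one call. The covered windows of a given call and class form an initial segment of its list. On each of them $N_I\le\hat N_j$, because every output coincides with one of its drafts. Summing over calls and the $m$ classes bounds the left side of Eq. 8 by $m\,\mathbb ER/s$.

As $\mu\to\infty$, it follows that $\mathbb EU\le o(1)(m\,\mathbb ER+n)$, uniformly in $n$ and $L$. By Eq. 7, the speed is at most $(1+o(1))m$. Letting $s,\zeta\to0$ proves (ii).

**Part (iii).** Run RaceSeq independently on each request, and commit the smallest of the lengths $\tau+1$. By Appendix D, this minimum is a stopping time of the product of the filtrations $(\mathcal H_j)$. So the committed sequences are independent and follow their targets.

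Fix $0<\zeta<1$ and put $m=\lfloor(1-\zeta)a^2/(4D_+\ln B)\rfloor$. This tends to infinity. Apply the upper bound of Theorem 3 with $\kappa=mD_+$. From any context, a request has $\tau<m$ with probability at most $B^{-(1+o(1))/(1-\zeta)}=o(1/B)$.

Each call therefore commits at least $m$ tokens with conditional probability $1-o(1)$. Hence $\mathbb ER_n\le(1+o(1))\lceil n/m\rceil$. Letting $\zeta\to0$ completes the proof. □
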